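# Online Label Splitting with Absolute Loss Has No Computable Sample Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online rule with which Choromanska, Agarwal and Langford train a node of a multiclass tree. The rule sends a label to the right when its running average score exceeds the overall average, and then takes a subgradient step on the absolute loss. We analyze it on i.i.d. examples, for linear regressors without intercept, started at zero and trained with step sizes $\eta/\sqrt t$. We prove that in this setting a single node can simulate any two-counter machine with probability $0.99$. Hence, for a fixed number of labels and a fixed dimension, it is undecidable whether the node ever finds a useful split. The number of examples it needs is not bounded by any computable function of the data set, even when it eventually finds and keeps a nearly pure and balanced split. Finally, with eight labels in four dimensions, the node can find and lose such a split infinitely often.

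## 1 Introduction

This paper asks how many examples a node of an online multiclass tree needs in order to find a good split. Choromanska et al. (2013) introduced an objective $\Omega\in[0,1]$ that rewards pure and balanced splits. They bounded the number of splits needed to reach small entropy when each split has $\Omega\ge2\gamma$, and they proposed an online algorithm for finding the splits. The natural strengthening of their result would bound the number of examples after which this algorithm reaches $\Omega\ge2\gamma$. We show that, for the linear version of the algorithm described in Section 2, no computable bound exists, already at the root. This remains so if the bound may depend on the entire data set and is required only when the algorithm eventually succeeds.

Later work kept the analysis of the tree separate from the training of a node. The boosting theorems of Choromanska and Langford (2015), Choromanska et al. (2016), Jernite et al. (2017) and Daumé et al. (2017) follow Kearns and Mansour (1996) and take a weakly good split as given. We know of no earlier lower bound on the convergence time of the node update.

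Lower bounds are known for related methods. The $k$-means method also alternates between assigning and fitting. It can take exponential time (Vattani, 2011), and its outcome is PSPACE-hard to predict (Roughgarden and Wang, 2016). Manthey et al. (2023) prove similar results for local search with two clusters. These methods improve an objective over finitely many partitions, so they always stop within exponential time. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent on examples in a chosen order. Andrade et al. (2023) prove Turing completeness of replicator dynamics, which evolve in continuous time without sampling noise. Our result is undecidability for a linear learner on independent random examples.

The proof uses two features of the algorithm. First, labels are assigned by their mean score, while the absolute loss fits a median. Two opposite outliers can therefore steer a label while their effects on the relevant weights cancel. Second, the running averages become more precise with time, and so provide unbounded memory.

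Several ideas are borrowed. Asarin et al. (1995) simulate machines by piecewise constant derivatives, and Siegelmann and Sontag (1995) by saturated linear gates. Noise of fixed size reduces such analog models to finite automata (Maass and Orponen, 1998). We avoid this by slowing the computation until its errors are summable, as Soloveichik et al. (2008) do for chemical reactions. Our clock resembles the cycle of Shapley (1964) for fictitious play.

## 2 Node update

A *data set* is a finitely supported distribution on $\mathbb Q^d\times\{1,\dots,k\}$ with rational probabilities. Let $\pi_i$ be the probability of label $i$. For $w\in\mathbb R^d$ let $P_i=\Pr(\langle w,x\rangle>0\mid i)$ and $P=\sum_i\pi_iP_i$. The objective is

$$\Omega(w)=2\sum_{i=1}^k\pi_i|P_i-P|.$$

We study the root, whose training does not depend on the rest of the tree.

**Node update** (step size parameter $\eta$). Set $w_1=0$. For $t=1,2,\dots$:

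1. Draw $(x_t,y_t)$ independently from the data set and compute the score $f_t=\langle w_t,x_t\rangle$.
2. Set $c_t=1$ if the mean of the scores $f_i$ with $i\le t$ and $y_i=y_t$ exceeds the mean of $f_1,\dots,f_t$. Otherwise set $c_t=-1$.
3. Set $w_{t+1}=w_t+\frac{\eta}{\sqrt t}\operatorname{sgn}(c_t-f_t)\,x_t$.

This is the node rule of Algorithm 1 in Choromanska et al. (2013). We read its statistics as empirical means, as their text describes, and code the two sides as $\pm1$. Both conventions agree with Choromanska and Langford (2015). The original leaves the regressor and the step sizes open, and we fix them as above. Arithmetic is exact. We write $\Omega_t=\Omega(w_t)$.

## 3 Relay systems

We first show how to compute with approximate solutions of the equations $\dot z_j=\operatorname{sgn}\ell_j(z)$. Section 4 shows that the node update produces such solutions.

**Definition 1.** *A relay system consists of $n$ variables $z_j$, called relays, each with a rational affine form $\ell_j(z)=\langle a_j,z\rangle+b_j$. Let $\epsilon\in(0,1/4]$ and $E(s)=\epsilon(1+s)^{2/3}$. An $\epsilon$-solution is a continuous path $z:[0,\infty)\to\mathbb R^n$ with $z(0)=0$ such that for all $j$, all $s'\le s$ and $\sigma=\pm1$:*

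- *(R1) $|z_j(s)-z_j(s')|\le s-s'+E(s)$;*
- *(R2) if $\sigma\ell_j(z(\cdot))\ge E(\cdot)$ throughout $[s',s]$, then $\sigma(z_j(s)-z_j(s'))\ge s-s'-E(s)$.*

All statements in this section concern an arbitrary $\epsilon$-solution. Put $E_r=E(100\cdot8^r)=O(\epsilon4^r)$.

### 3.1 Clock

The clock consists of two relays $\zeta_{-1}$ and $\zeta_0$, with respective forms

$$G_{-1}=\frac12+\frac{7\zeta_{-1}-9\zeta_0}{16},\qquad G_0=4+\frac{7\zeta_0+9\zeta_{-1}}{16}.$$

Extend the notation by $G_{r+2}=-G_r$ and $\zeta_{r+2}=-\zeta_r$. Then for every $r$, the increments of $G_r$ are those of $(7\zeta_r+9\zeta_{r-1})/16$.

**Lemma 1.** *For small enough $\epsilon$ there are times $-4=s_0<s_1<\cdots$ and numbers $g_r=(1+O(\epsilon))8^r$, with $g_0=1$, such that $s_r\le2g_r$ and $s_{r+1}=s_r+8g_r+O(E_r)$. For nonnegative $s\in[s_r,s_{r+1}]$,*

$$G_r(s)=s-s_r+O(E_r),\qquad G_{r-1}(s)=g_r-\frac{s-s_r}{8}+O(E_r).$$

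*Moreover, $G_{r-1}$ is nonnegative on this interval and vanishes at $s_{r+1}$.*

*Proof.* We use induction on $r$. For $r\ge1$ we have $G_r(s_r)=0$, and we set $g_r=G_{r-1}(s_r)$. We consider only times up to $s_r+9g_r$, where $E\le E_r$.

Until $G_{r-1}$ falls to $E_r$, (R2) applies to $\zeta_{r-1}$. Together with (R1) for $\zeta_r$, it gives $G_r(s)\ge(s-s_r)/8-E_r$. Thus from time $s_r+16E_r$ on, (R2) applies to $\zeta_r$ too. For $r=0$ it applies to both relays from time $0$.

Both relays then rise at unit speed up to an additive $E_r$, which gives the two formulas. In particular, $G_{r-1}$ reaches $E_r$ at a time $s'=s_r+8g_r+O(E_r)$.

At that time $G_r=8g_r+O(E_r)$, so $G_r\ge E_r$ for a further $16E_r$ time units. During them, (R1) and (R2) give $G_{r-1}(s)\le2E_r-(s-s')/8$. Hence $G_{r-1}$ has a first zero $s_{r+1}\le s'+16E_r$, and $g_{r+1}=8g_r+O(E_r)$. The estimates on $g_r$ and $s_r$ follow because $\sum_rE_r8^{-r}=O(\epsilon)$. ∎

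### 3.2 Gates and latches

We need two more components. Their inputs are affine functions of $z$. Let $\omega=10^{-3}$.

A *gate* with inputs $V_1,V_2,V_3$ has three relays. Its value $Y$ is $\omega$ times their sum, and their forms are $V_1-Y$, $V_2-Y$ and $V_3-Y$. It moves toward the median of its inputs.

A *latch* with input $V$ and clock signal $G\in\{G_{-1},G_0\}$ has two relays. Its value $Y$ is their sum plus a chosen initial value, and their forms are $V+G-Y$ and $V-G-Y$. It copies $V$ when $G$ passes through zero, and keeps its value while $|G|$ is large.

**Lemma 2.** *Let $s'\le s\le100\cdot8^r$ and $K\in\mathbb R$. The following statements hold, as do the symmetric lower bounds.*

- *(a) If two fixed inputs of a gate are at most $K$ on $[s',s]$, then $Y(s)\le\max\{K,\,Y(s')-\omega(s-s')\}+2E_r$.*
- *(b) If $G$ does not change sign on $[s',s]$ and $V-|G|\le K$ there, then the latch has $Y(s)\le\max\{K,Y(s')\}+3E_r$.*
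- *(c) If $V\le K$ on $[s',s]$ and $Y(s')\le K+|G(s')|$, then the latch has $Y(s)\le K+|G(s)|+4E_r$.*

*Proof.* For (a) and (b), assume $Y(s)>K+E_r$. Consider the longest final part of $[s',s]$ on which $Y\ge K+E_r$, and let $h$ be its length. In (a), two relays fall there by at least $h-E_r$ and the third rises by at most $h+E_r$. In (b), one relay falls by at least $h-E_r$ and the other rises by at most $h+E_r$. Both claims follow.

For (c), take the longest final part on which $Y\ge K+|G|+E_r$. Equality holds at its start. On it, $Y$ falls by at least $2h-2E_r$, while $|G|$ falls by at most $h+E_r$. ∎

### 3.3 Counter machines

A *two-counter machine* has lines $1,\dots,m$. Line $m$ halts, and we let it jump to itself. Every other line either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. On input $n_0$ the machine starts at line 1 with counters $(n_0,0)$. By prepending an increment and a decrement, we may assume that it makes at least two steps before halting.

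**Lemma 3.** *From a machine and an input one can compute a rational $\epsilon$ and a relay system with the following properties. The number of relays is $O(m)$ and does not depend on the input. Every $\epsilon$-solution satisfies:*

- *if the machine does not halt, then $\ell_1\le-E$ at all times;*
- *if it halts after $H$ steps, then $\ell_1\le-E$ on $[0,8^{H-1}]$, and $\ell_1\ge E$ at all sufficiently large times.*

*Proof.* Implicit constants in this proof depend only on the program.

*Encoding.* A vector $X=(U,C_1,C_2,I_1,\dots,I_m)$ with $U>0$ represents a configuration with error $\chi$ if each $C_i/U$ is within $\chi$ of counter $i$, and each $I_l/U$ is within $\chi$ of the indicator that line $l$ is current. Define

$$J_l=\operatorname{med}(0,\,3I_l-U,\,U),\qquad J_l'=\operatorname{med}(0,\,3(I_l-C_i)-U,\,U),$$

where $J_l'$ is used when line $l$ tests counter $i$.

Suppose $\chi\le1/6$. Then $J_l$ equals $U$ if line $l$ is current and $0$ otherwise. Similarly, $J_l'$ equals $U$ if line $l$ is current and its counter is zero, and $0$ otherwise. So the next line indicators and the counter changes, multiplied by $U$, are linear combinations of these medians.

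Let $F(X)$ be five times the vector obtained by replacing the line indicators and adding the counter changes. Then $F(X)$ represents the next configuration with error $\chi$.

*The system.* We use the clock and two banks of $m+3$ latches. Bank 0 has signal $G_0$ and bank 1 has signal $G_{-1}$.

Each bank feeds two layers of gates. The first layer computes the medians above. The second has one gate for each entry of $F$, with all three inputs equal to the corresponding linear combination. These second-layer gates are the inputs of the other bank.

Bank 0 initially represents the first configuration exactly, with a small rational unit $U_0$. Bank 1 is initially zero. Relay 1 is an extra relay whose form $\ell_1$ is the sum of $10I_m-U$ over the two banks.

*One period.* Put $\bar s_r=s_r+4g_r$, so that $\bar s_0=0$ and $\bar s_{r+1}\le50g_r$. During the period $[\bar s_r,\bar s_{r+1}]$, call bank $r\bmod2$ the source and the other bank the destination. Let $X_r$ be the content of the source at time $\bar s_r$, let $U_r$ be its unit, and put $X_{-1}=0$. Let $D_r$ be the largest absolute value of any latch up to time $\bar s_r$.

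Suppose that $D_r/g_r$ and $\epsilon$ are below a small enough constant. By (R1), every gate has absolute value at most $3\omega(50g_r+E_r)\le g_r/5$ during the period. By Lemma 2(b), a latch therefore stays within $3E_r$ of its value at $\bar s_r$ for as long as its signal has $|G|\ge g_r/4$. By Lemma 1, this covers the source during the whole period, and the destination until time $\bar s_r+g_r$.

By Lemma 2(a), the gates fed by the source have absolute value $O(D_r+E_r)$ up to time $\bar s_{r+1}$. Applied to each layer in turn, the same lemma shows that they settle within $O(E_r)$ of their correct values for $X_r$, in time $O(D_r+E_r)\le g_r$. Thus the input of the destination is $F(X_r)+O(E_r)$ throughout $[\bar s_r+g_r,\bar s_{r+1}]$.

The signal of the destination keeps its sign until it vanishes at $s_{r+1}$. Lemma 2(c), applied from time $\bar s_r+g_r$, shows that the destination then equals $F(X_r)+O(E_r)$. After a further $O(E_r)$ time units, in which the latches move by $O(E_r)$, the signal again has constant sign. Lemma 2(b), applied before and after the crossing, now gives two facts:

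- Throughout the period, each destination latch is within $O(E_r)$ of the interval between its entries in $X_{r-1}$ and $F(X_r)$.
- $X_{r+1}=F(X_r)+O(E_r)$.

*Induction.* As long as the hypothesis on $D_r$ holds and the representation error $\chi_r$ is at most $1/6$, these facts give

$$U_r=5^r(U_0+O(\epsilon)),\qquad \chi_{r+1}\le\chi_r+O\big((n_0+r+2)E_r/U_r\big),$$

$$D_{r+1}\le\max\{D_r,\,5(n_0+r+2)U_r\}+O(E_r).$$

Since $E_r=O(\epsilon4^r)$ and $4<5<8$, we obtain, uniformly in $r$,

$$D_r/g_r=O\big((n_0+2)U_0+\epsilon\big),\qquad \chi_r=O\big((n_0+2)\epsilon/U_0\big).$$

Choosing first $U_0$ and then $\epsilon$ small closes the induction. It also makes $E_r/U_r$ uniformly small.

*Output.* If configuration $r+1$ has not halted, then $\ell_1\le-U_r+O(E_r)\le-E_r$ during period $r$. If configuration $r$ has halted, the source contributes $9U_r+O(E_r)$ and the destination at least $-5U_r-O(E_r)$, so $\ell_1\ge E_r$. Finally, $\bar s_{H-1}\ge8^{H-1}$. ∎

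## 4 Data sets that follow a relay system

Fix a relay system, a rational $\epsilon$ and a rational $\delta\in(0,1/2)$. In this section, constants may depend on these three objects. They come from explicit estimates and can be computed. One further rational parameter $\theta$ is chosen last, small in terms of the constants. No constant depends on $\theta$, on $t$, or on $\eta\in(0,1]$.

### 4.1 Construction

There are $d=n+2$ coordinates: an *anchor* $0$, a *timer* $*$, and the relays $1,\dots,n$. Each coordinate $j$ has two labels, $+j$ and $-j$. All $k=2d$ labels are equally frequent. The distribution of label $-j$ is the image of that of label $+j$ under $x\mapsto-x$.

Let $e_j$ be the coordinate vectors. Put $L=10^{11}/\epsilon^2$ and

$$v_*=e_0,\qquad v_j=a_j+Lb_j(e_0-e_*)\quad(1\le j\le n),\qquad M=4\max_{j\ne0}\|v_j\|_1+12.$$

Let $\rho_0=\delta/4$ and $p_0=2\rho_0/k$. By Hoeffding's inequality, we can choose $N$ so that, with probability at least $1-\delta/16$, an outcome of probability $p_0/2$ occurs at least $p_0t/4+1$ times in the first $t$ draws for every $t\ge N$. Set

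$$\psi=\min\Big\{\frac1N,\frac{p_0}4\Big\},\quad \kappa=\frac{\psi^4}{100},\quad \rho=\frac{\kappa\delta}{8M+8},\quad p=\frac{2\rho}k,\quad \lambda=\frac p{10}.$$

For $j\ne0$ let $u_j=v_j-e_j-(1-2\rho)(\lambda/\rho)e_1$. The positive labels have the following conditional distributions.

| Kind | Points | Mass in label $+0$ | Mass in label $+j$, $j\ne0$ |
|---|---|---|---|
| pin | the label's own coordinate vector | $\rho_0$ | $\rho$ |
| probes | $u_j+Me_0$ and $u_j-Me_0$ | none | $\rho/2$ each |
| bulk | $\lambda e_0$ and $\lambda(2e_1-e_0)$ | $(1-\rho_0)/2$ each | $(1-2\rho)/2$ each |

For $j\ne0$, the mean of label $\pm j$ is $\pm\rho v_j$. A draw is a pin of coordinate $j$ with probability $p_j$, where $p_j=p$ for $j\ne0$.

Finally, multiply coordinate $0$ of every point by $\theta$, the relay coordinates by $\theta^2$, and the timer by $10\theta^2$. This puts all points in the unit ball. Multiplying a feature by a number has the same effect on the scores as multiplying its step size by the square of that number. We therefore keep the unscaled points in the analysis and give coordinate $j$ the step size $\alpha_j/\sqrt t$, where

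$$\alpha_0=\alpha:=\theta^2\eta,\qquad \alpha_1=\dots=\alpha_n=\beta:=\theta^2\alpha,\qquad \alpha_*=100\beta.$$

Superscripts denote coordinates. The quality of a split is determined by the bulk.

**Lemma 4.** *Let $w^0\ne0$. If $w^1/w^0<1/2$, then $\Omega(w)\le\delta$. If $w^1/w^0>1/2$, then $|P_i-P|\ge(1-\delta)/2$ for every label, and so $\Omega(w)\ge1-\delta$.*

*Proof.* The bulk has mass at least $1-\rho_0$ in each label. In the first case the two bulk points of a label have scores of opposite signs, so every $P_i$ is within $\rho_0/2$ of $1/2$. In the second case they have the same sign. Then half of the labels have $P_i\ge1-\rho_0$, the others have $P_i\le\rho_0$, and $|P-1/2|\le\rho_0/2$. ∎

### 4.2 Sampling error

Let $\tau$ be the time of the first anchor pin. Let $\nu_t=0$ if draw $t$ is an anchor pin, and $\nu_t=\|x_t\|_1$ otherwise. Then $\mathbb E\nu_t\le(2M+2)\rho=\kappa\delta/4$.

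If draw $t$ is the probe $u_j\pm Me_0$ or its mirror image, let $\xi_t=\mp u_j-Me_0$. Otherwise let $\xi_t=0$. Every coordinate of $\xi_t$ except the anchor has mean zero.

For $t'\le t$ write $\Delta=\sqrt t-\sqrt{t'}$. For every constant $C$,

$$C\,t'^{-1/3}\le p\Delta/20+O(t^{-1/3}).\tag{1}$$

This is clear if $t\le4t'$, and otherwise it follows from $\Delta\ge\sqrt t/2$.

Each of the following four events has probability at least $1-\delta/4$.

**(E1)** Two different labels occur by time $\tau$. Each of the two anchor pins occurs at least $p_0t/4+1$ times by every time $t\ge N$.

The first part fails with probability at most $2\rho_0/(k-1)\le\delta/8$. The second part follows from the choice of $N$, and it implies $\tau\le N$.

**(E2)** $\sum_{i\le t}\nu_i\le\kappa t$ for all $t$.

This is Doob's maximal inequality for the reverse martingale of sample means. By partial summation, it implies $\sum_{i\le t}\nu_i/\sqrt i\le2\kappa\sqrt t$.

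**(E3)** Let $X_t$ be $\nu_t$, a coordinate of $\xi_t$, or the indicator of a pin of a given coordinate. Then for all $t'\le t$,

$$\Big|\sum_{i=t'}^{t-1}\frac{X_i}{\sqrt i}-2\Delta\,\mathbb EX\Big|\le\frac{p\Delta}{10}+O(t^{-1/3}).$$

To see this, let $K$ bound $|X_i-\mathbb EX|$, and put $S_t=\sum_{i=t'}^{t-1}(\pm(X_i-\mathbb EX)-p/40)/\sqrt i$. By Hoeffding's lemma, $\exp(p\sqrt{t'}S_t/(20K^2))$ is a supermartingale. So $S_t$ ever exceeds $Ct'^{-1/3}$ with probability at most $\exp(-Cp\,t'^{1/6}/(20K^2))$. The sum over $t'$ is small for large $C$. It remains to use $\sum_{i=t'}^{t-1}i^{-1/2}=2\Delta+O(t'^{-1/2})$ and (1).

**(E4)** Let $\hat w_i$ be $w_i$ clipped to $[-2,2]^d$, and let $\mu_y$ be the mean of label $y$. For all $y$ and $t$,

$$\sum_{i\le t}\mathbb 1[y_i=y]\langle\hat w_i,x_i\rangle=\frac1k\sum_{i\le t}\langle\hat w_i,\mu_y\rangle+O(t^{2/3}).$$

This follows from Azuma's inequality and a union bound over $y$ and $t$.

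From now on we assume all four events, and the argument is deterministic.

The score at time $\tau$ is less than one in absolute value, so step $\tau$ moves $w^0$. We may assume that it raises $w^0$. Indeed, $(-w_t,-c_t)$ obeys the same update with the opposite rule for ties. We never use that rule, and the hypotheses of Lemma 4 are unchanged by $w\mapsto-w$.

### 4.3 Motion of the weights

If the pin $\pm e_j$ is drawn at time $t$, call $\pm c_t$ its *goal*. The update moves $w^j$ by $\alpha_j/\sqrt t$ in the direction of the goal.

Call step $t$ *saturated* if $w_t^0\ge1/2$ and $\|w_t\|_\infty\le2$. Since $M/2>1+2\|u_j\|_1$, at such a step $u_j+Me_0$ has score above $1$ and $u_j-Me_0$ has score below $-1$. The update direction of a probe is then $\xi_t$, whatever its target is.

**Lemma 5.** *Suppose that $j=0$, or that all steps in $[t',t)$ are saturated. Then:*

- *(a) $|w_t^j-w_{t'}^j|\le3\alpha_jp_j\Delta+O(\alpha_jt^{-1/3})$;*
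- *(b) $|w_t^j|\le\max\{1,|w_{t'}^j|\}+O(\alpha_jt^{-1/3})$;*
- *(c) if all pins of $j$ in $[t',t)$ have goal $\sigma$, then $\sigma w_t^j\ge\min\{1,\,\sigma w_{t'}^j+\alpha_jp_j\Delta\}-O(\alpha_jt^{-1/3})$.*

*Proof.* We apply (E3) and omit terms $O(\alpha_jt^{-1/3})$. The pin steps have total length between $1.9\alpha_jp_j\Delta$ and $2.1\alpha_jp_j\Delta$. For $j\ne0$, the probes contribute at most $0.1\alpha_jp\Delta$ in absolute value, and the bulk at most $5\lambda\alpha_j\Delta=0.5\alpha_jp\Delta$. For $j=0$, all other draws contribute at most $0.3\alpha p_0\Delta$, by (E3) for $\nu_t$.

This proves (a). It also shows that if all pins move $w^j$ in direction $\sigma$, then

$$\sigma(w_t^j-w_{t'}^j)\ge\alpha_jp_j\Delta-O(\alpha_jt^{-1/3}).\tag{2}$$

In (c), inequality (2) applies directly if $\sigma w^j<1$ throughout $[t',t)$. Otherwise let $i$ be the last time in $[t',t)$ with $\sigma w_i^j\ge1$. Step $i$ loses $O(\alpha_j/\sqrt i)$. Apply (2) from time $i+1$, and absorb this loss by (1).

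Part (b) follows in the same way, since every pin moves $w^j$ toward zero when $|w^j|>1$. ∎

We next show that the first anchor pin fixes the sign of the anchor permanently. Let $\phi(t)=\min\{1,\alpha\sqrt t\}$ and $t_0=\lceil4/(\psi\alpha)^2\rceil$. Summing the step sizes and using $\alpha\sqrt{t_0}=O(1)$ gives

$$|w_t^j|=O(\theta^2\phi(t))\qquad(j\ne0,\ t\le t_0).\tag{3}$$

**Lemma 6.** *For all $t$:*

- *(a) $\|w_t\|_\infty\le\min\{2,3\phi(t)\}$;*
- *(b) $w_t^0\ge\psi\phi(t)/2$ if $t>\tau$, and $w_t^0=1+O(\alpha t^{-1/3})$ if $t\ge t_0$;*
- *(c) an anchor pin drawn at a time $t>\tau$ has goal $+1$.*

*In particular, every step $t\ge t_0$ is saturated.*

*Proof.* We use induction on $t$. For $t>\tau$, at least $\psi t$ anchor pins precede time $t$. If draw $t$ is an anchor pin, then the same pin occurs at least $\psi t$ times in $(\tau,t]$, and other labels occur at least $\psi t$ times in $[1,t]$. These counts follow from (E1); for $t\le N$ we only need each to be positive.

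(a) For the anchor, (E2) gives $|w_t^0|\le3\alpha\sqrt t$, and Lemma 5(b) gives $|w_t^0|\le1+O(\alpha t^{-1/3})$. For the other coordinates, use (3) up to time $t_0$ and Lemma 5(b) afterwards.

(b) Suppose that $w^0<1$ at all earlier times. Then every anchor pin so far has raised $w^0$, and

$$w_t^0\ge(\psi-2\kappa)\alpha\sqrt t\ge\psi\alpha\sqrt t/2.$$

This is at least $1$ when $t\ge t_0$. If instead $w^0\ge1$ at some earlier time, then that time exceeds $\tau$, and Lemma 5(c) gives $w_t^0\ge1-O(\alpha t^{-1/3})$.

(c) Suppose that the pin is $e_0$; the other case is symmetric. At least $\psi t/2$ draws of $e_0$ in $(\tau,t]$ occur at times at least $\psi t/2$. By (b), their scores sum to at least $\psi^3t\phi(t)/8$.

Every anchor pin after $\tau$ has a score with the sign of its label. By (a) and (E2), all remaining scores, including the one at time $\tau$, have total absolute value at most $5\kappa t\phi(t)$.

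So the mean score of label $+0$ is at least $(\psi^3/8-5\kappa)\phi(t)$. The mean score of the draws with other labels is at most $5\kappa\phi(t)/\psi$, which is smaller. Hence $c_t=1$. ∎

### 4.4 Simulation

Let $Z_t=\sum_{i\le t}w_i$, interpolated linearly with $Z_0=0$. By Lemma 6(a), the clipping in (E4) has no effect. For $j\ne0$, the scores of label $\pm j$ therefore sum to $\pm(\rho/k)\langle v_j,Z_t\rangle+O(t^{2/3})$. All scores together sum to $O(t^{2/3})$, because the data have mean zero.

The update compares the first sum with a fraction of the second. Hence there is a constant $C$ such that

$$\sigma\langle v_j,Z_t\rangle>Ct^{2/3}\quad\Longrightarrow\quad\text{a pin of }j\text{ at time }t\text{ has goal }\sigma.\tag{4}$$

**Lemma 7.** *There are $T\ge8$ and an $\epsilon$-solution $z$ of the relay system with the following properties.*

- *(a) If $\ell_1\le-E$ on $[0,s]$, then $\Omega_t\le\delta$ for all $t\le sT$.*
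- *(b) Let $s=t/T\ge1$ and suppose that $\sigma\ell_1\ge E$ on $[s-E(s),s]$. Then $\Omega_t\ge1-\delta$ if $\sigma=1$, and $\Omega_t\le\delta$ if $\sigma=-1$.*

*Proof.* Let $R=(\beta p)^{-2}$ and $t_1=\lceil R/2500\rceil$. Note that $t_0/R=O(\theta^4)$ and $R\ge\theta^{-8}$.

*The timer.* For $t\ge t_0$, Lemma 6 gives $Z_t^0\ge\psi t/4-2N>Ct^{2/3}$. By (4), the timer has goal $+1$ from then on. Lemma 5 and (3) now give

$$w_t^*=1+O(t^{-1/3})\quad(t\ge t_1),\qquad w_t^*\le0.4\quad(t\le10^{-6}R),\qquad |w_t^1|\le0.1\quad(t\le t_1).$$

Put $B_t=Z_t^0-Z_t^*$. Its increments are at least $-4$ before $t_0$, at least $1/2$ between $t_0$ and $10^{-6}R$, and at least $-O(t^{-1/3})$ afterwards. Hence $B_{t_1}\ge10^{-7}R$. Also $B_t=B_{t_1}+O(t^{2/3})$ for $t\ge t_1$. This nearly constant quantity supplies the constant terms of the forms.

*The solution.* Define

$$T=LB_{t_1}\ge10^4R/\epsilon^2,\qquad z_j(s)=Z_{sT}^j/T.$$

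For $t\ge t_1$ we have $\langle v_j,Z_t\rangle=T\ell_j(z(t/T))+O(t^{2/3})$. Moreover, $TE(t/T)\ge\epsilon T^{1/3}t^{2/3}$, which dominates each of our terms $O(t^{2/3})$ when $\theta$ is small. By (4), a pin of $j$ at a time $t\ge t_1$ has goal $\sigma$ whenever $\sigma\ell_j(z(t/T))\ge E(t/T)$.

Property (R1) follows from $|w_t^j|\le1+O(t^{-1/3})$.

For (R2), suppose that all pins of $j$ in $[t',t)$ have goal $\sigma$, where $t'\ge t_1$. If $t-t'\ge6\sqrt{Rt}$, then $\beta p\Delta\ge3$, and Lemma 5(c) gives

$$\sigma w_t^j\ge1-O(\beta t^{-1/3}).\tag{5}$$

Under the hypothesis of (R2), inequality (5) thus holds on $[s'T,sT]$ outside a set of length at most $R+6\sqrt{RsT}$. On that set $\sigma w^j\ge-2$. So $\sigma(z_j(s)-z_j(s'))$ falls short of $s-s'$ by at most

$$3R/T+18\sqrt{sR/T}+O(T^{-1/3}s^{2/3})\le E(s).$$

*The split.* In (b) we have $(s-E(s))T\ge T/2\ge t_1$ and $TE(s)\ge100\sqrt{Rt}$. So (5) applies with $j=1$, and Lemmas 4 and 6 give the claim.

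For (a), first let $t\ge t_0$. We have $w_t^1\le0.1$ up to time $t_1$. From $t_1$ to $sT$, Lemma 5(c) with $\sigma=-1$ gives $w_t^1\le0.2$. Since $w_t^0\ge0.9$, Lemma 4 applies. For $\tau<t<t_0$, it applies by (3) and Lemma 6(b).

Finally, (E2) and $\kappa N<1$ imply that only bulk points precede $\tau$. For $2\le t\le\tau$ we therefore have $w_t^0=\alpha\lambda\sum_{i<t}\pm i^{-1/2}$. Such a sum is nonzero. This is clear for $t=2$. For larger $t$ there is a prime in $((t-1)/2,\,t-1]$, and its term cannot cancel because square roots of squarefree integers are linearly independent over $\mathbb Q$. There are finitely many such sums with $t\le N$, so $|w_t^0|/\alpha$ is at least a positive constant. By (3), Lemma 4 applies again. Also $\Omega_1=0$. ∎

## 5 Lower bound statement

We first name the properties that all of our data sets share.

**Definition 2.** *A data set is $\delta$-easy if:*

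- *its labels are equally frequent, and each has at most five distinct points;*
- *its points lie in the unit ball and have mean zero;*
- *some linear split satisfies $|P_i-P|\ge(1-\delta)/2$ for every label $i$.*

The last condition is the inequality in the Weak Hypothesis Assumption of Choromanska et al. (2013), for the distribution at the root, with $\gamma$ close to its largest possible value $1/2$.

**Theorem 1.** *From a two-counter machine with $m$ lines, an input, and a rational $\delta\in(0,1/2)$, one can compute a $\delta$-easy data set with $k=O(m)$ labels in dimension $k/2$, where $k$ depends only on the machine. For every $\eta\in(0,1]$, the node update on this data set satisfies the following with probability at least $1-\delta$.*

- *If the machine does not halt, then $\Omega_t\le\delta$ for all $t$.*
- *If it halts after $H$ steps, then $\Omega_t\le\delta$ for all $t\le8^H$, and $\Omega_t\ge1-\delta$ for all sufficiently large $t$.*

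*Proof.* Apply the construction of Section 4 to the relay system of Lemma 3. The data set is $\delta$-easy by Lemma 4. Events (E1)–(E4) hold together with probability at least $1-\delta$. On their intersection, apply Lemma 3 to the solution from Lemma 7, and use $T\ge8$. ∎

Minsky (1967) showed that there is a fixed two-counter machine whose set of halting inputs is undecidable. This gives the lower bound.

**Corollary 1.** *There are fixed $k$ and $d$ such that the following holds for every rational $\delta\in(0,1/2)$ and every $\eta\in(0,1]$, among $\delta$-easy data sets with $k$ labels in dimension $d$.*

1. *No algorithm distinguishes the data sets on which $\Omega_t\le\delta$ for all $t$ from those on which $\Omega_t\ge1-\delta$ for all large $t$, each with probability at least $1-\delta$.*
2. *For every computable function $\Phi$ from data sets to integers, there is a data set $\mathcal P$ on which, with probability at least $1-\delta$, we have $\Omega_t\ge1-\delta$ for all large $t$ and yet $\Omega_t\le\delta$ for all $t\le\Phi(\mathcal P)$.*

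*Proof.* Apply Theorem 1 to Minsky's machine, and let $\mathcal P_{n_0}$ be the data set for input $n_0$. The first claim is immediate. If the second failed for some $\Phi$, then every halting input would satisfy $8^H<\Phi(\mathcal P_{n_0})$. Running the machine for $\Phi(\mathcal P_{n_0})$ steps would then decide halting. ∎

These data sets are statistically easy. Since $k$ and $d$ are fixed and the labels are equally frequent, uniform convergence for halfspaces applies. Maximizing the empirical objective reaches $\Omega\ge1-2\delta$, with probability $1-\delta$, from a number of examples that depends only on $\delta$.

The clock alone gives a small example in which the update does not converge.

**Theorem 2.** *For every rational $\delta\in(0,1/2)$ there is a $\delta$-easy data set with eight labels in $\mathbb R^4$ such that, for every $\eta\in(0,1]$, the following holds with probability at least $1-\delta$. There are infinitely many $t$ for which the objective is at least $1-\delta$ throughout $[t,2t]$, and infinitely many for which it is at most $\delta$ throughout $[t,2t]$.*

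*Proof.* Apply Section 4 to the clock, with $\zeta_0$ as relay 1. Then $n=2$, $d=4$ and $k=8$. By Lemma 1, $G_r\ge E_r$ on $[s_r+g_r,\,s_r+7g_r]$. We have $\ell_1=G_r$ when $r\equiv0\pmod4$, and $\ell_1=-G_r$ when $r\equiv2\pmod4$. For large even $r$, Lemma 7(b) therefore applies whenever $t/T\in[s_r+2g_r,\,s_r+7g_r]$. The endpoints of this interval have ratio at least $9/4$, because $s_r\le2g_r$. ∎

These results concern the split at the root, and make no claim about the accuracy of the whole tree. The proofs use the absolute loss, unclipped scores, the absence of an intercept, and step sizes $\eta/\sqrt t$. They leave open whether a variant, for example one with squared loss, has a computable sample bound.

## References

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-regret learning in games is Turing complete. In *EC*.

Asarin, E., Maler, O., and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.*, 138.

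Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. In *COLT*.

Choromanska, A., Agarwal, A., and Langford, J. (2013). Extreme multi class classification. In *NIPS Workshop on Extreme Classification*.

Choromanska, A., Choromanski, K., and Bojarski, M. (2016). On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223.

Choromanska, A. and Langford, J. (2015). Logarithmic time online multiclass prediction. In *NIPS*.

Daumé III, H., Karampatziakis, N., Langford, J., and Mineiro, P. (2017). Logarithmic time one-against-some. In *ICML*.

Jernite, Y., Choromanska, A., and Sontag, D. (2017). Simultaneous learning of trees and representations for extreme classification and density estimation. In *ICML*.

Kearns, M. and Mansour, Y. (1996). On the boosting ability of top-down decision tree learning algorithms. In *STOC*.

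Maass, W. and Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Comput.*, 10.

Manthey, B., Morawietz, N., van Rhijn, J., and Sommer, F. (2023). Complexity of local search for Euclidean clustering problems. arXiv:2312.14916.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Roughgarden, T. and Wang, J. R. (2016). The complexity of the k-means method. In *ESA*.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.*, 50.

Soloveichik, D., Cook, M., Winfree, E., and Bruck, J. (2008). Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45.
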